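# Minimum-Energy Convolution with Layer Input Masks via Polyphase Filtering and Random Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhu and Liu reduce the inference energy of a convolutional network by pruning its weights and by multiplying each layer input by a fixed binary mask. They propose the masks for data with a known spatial pattern. This paper determines what masks can save when there is no such pattern, so that a layer must be reproduced on every input. We charge energy $\alpha$ per output entry written and $\beta$ per multiply-accumulate executed. Without masks, a generic layer with $c$ input channels, $d$ output channels and $K$ taps cannot be compressed at all. With masks, its minimum energy per position on long signals is $4c\sqrt{\alpha\beta dK}+O(K^{1/4})$. The lower bound, including the constant 4, holds for ReLU networks of any depth with arbitrary masks and unbounded weights. For $r\times r$ image kernels the minimum falls from $\Theta(r^2)$ to $\Theta(r)$. For single-channel convolution at accuracy $\epsilon\le 1/K$, by linear networks with receptive field $O(K)$, the minimum has order $\min(\sqrt K,\log(1/\epsilon))$ up to a factor $\log\log K$.

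## 1 Introduction

Convolution layers account for much of the energy that a deep network spends at inference time. Yang, Zhu and Liu (2019) train networks under an explicit energy budget using two mechanisms. The first is weight pruning, which they carry out by solving a knapsack problem. The second is the *input mask*, a trained binary tensor that selects which entries of a layer's input are read.

They use masks to discard uninformative positions, such as the border of a handwritten digit or of an aligned face, and they do not offer masking as a general technique. Indeed, a fixed mask looks useless on translation-invariant data, where every position is as informative as every other.

However, masks have a second effect. They let a network with shared weights treat different positions differently, and so they change which algorithms the network can run. This leads to our question: *how much energy can input masks save if the compressed network must reproduce a convolution layer on all inputs?*

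The saving turns out to be quadratic in the kernel size. Periodic masks let a network run polyphase filtering, which trades more channels for fewer multiplications. The main work is to prove that no other use of masks, depth or rectification does better, even in the leading constant. We differentiate the network with respect to the target kernel to obtain a bilinear algorithm with one block per channel. We then restrict the inputs and the kernels at random, at rates adapted to each block.

Our contributions are as follows.

- We prove an energy lower bound for masked ReLU networks of arbitrary depth. In hardware-independent form, the number of channels times the number of multiply-accumulates per position is at least $(4-o(1))c^2dK$ as the number of channels grows.
- We construct linear masked networks of bounded depth that attain the constant for signals and the order of growth for images.
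- We show that at finite accuracy the masks can store the kernel. The saving then becomes exponential, and we prove a nearly matching lower bound.

## 2 Related Work

**Energy-Aware Compression** Energy-aware pruning (Yang, Chen and Sze, 2017) uses an energy estimate to guide the removal of weights. Yang, Zhu and Liu (2019) make the estimate a constraint and add input masks. PerforatedCNNs (Figurnov et al., 2016) skip positions and interpolate the missing values. These methods rely on redundancy in the weights or the data, and they do not determine the least energy that a given layer needs.

**Fast Convolution** Our constructions are built from classical algorithms. Replacing a filter by about $2P$ subfilters, each $P$ times shorter and running at rate $1/P$, is the fast FIR method of Winograd (1980) and Mou and Duhamel (1987). Lavin and Gray (2016) brought Winograd's algorithms to convolutional networks. We also use the chirp identity (Bluestein, 1970), interpolation at geometric nodes (see Bostan and Schost, 2005), and a halving recursion for the Fourier transform like that of Cleve and Watrous (2000). Our task is to fit these into shared weights and binary masks with lower-order overhead. Storing numbers in masks has a precedent in the weight masks of Pensia et al. (2020).

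**Lower Bounds for Convolution** The classical exact bounds count only nonscalar multiplications (Winograd, 1980; Alder and Strassen, 1981; Hartmann, 1985). Spiizer (2026) studies the structure of the algorithms that are optimal in this sense. For one filter, such bounds give a constant per position. The bounds of Morgenstern (1973) and Bürgisser and Lotz (2004) are logarithmic per position and require bounded coefficients. Communication bounds concern schedules of a given algorithm (Demmel and Dinh, 2018; Ju, Zhang and Solomonik, 2021). We know of no earlier bound on channels and multiply-accumulates jointly.

Our proof uses transcendence and substitution arguments from algebraic complexity (Bürgisser, Clausen and Shokrollahi, 1997). The integral inequality in Lemma 6 is modeled on the girth bound for priority encoding transmission (Albanese et al., 1996). Here the blocks have unequal sizes and rates, and the recovered "messages" are subspaces that depend on the sample.

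## 3 Modeling the Energy of a Masked Network

This section defines the networks (Section 3.1) and their energy (Section 3.2).

### 3.1 Masked Networks

Positions form the group $\mathbb Z_N^\nu$, with $\nu=1$ for signals and $\nu=2$ for images. Convolutions are circular and have stride one. A *masked network* has channels $y_1,\dots,y_n$. The first $c$ hold the input, and the others are computed by

$$y_j=\sigma_j\Big(b_j+\sum_{i<j}W_{ji}*(M_i\odot y_i)\Big).$$

The last $d$ computed channels are the output. The masks $M_i$ are arbitrary binary arrays. The real filters $W_{ji}$ and biases $b_j$ are unrestricted. Each $\sigma_j$ acts entrywise and is continuous and piecewise linear, with finitely many pieces and rational slopes. Examples are ReLU and the identity.

The network is *linear* if all activations are the identity and all biases vanish. It is *unmasked* if every mask is all ones.

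### 3.2 Energy Consumption

Let $\rho_i=\|M_i\|_0/N^\nu$ be the density of mask $i$, and let $T_i=\sum_j\|W_{ji}\|_0$ count the nonzero weights leaving channel $i$. A multiply-accumulate (MAC) is executed only when its weight is nonzero and its input is unmasked. Every computed channel is written in full. The energy per position is therefore

$$E=\alpha(n-c)+\beta\sum_i\rho_iT_i,\qquad \alpha,\beta>0. \tag{1}$$

With $\alpha=e_{\rm DRAM}$ and $\beta=e_{\rm MAC}$, these are the output-write term and the computation term of Yang, Zhu and Liu. Their other terms are nonnegative, so our lower bounds also hold for their full estimate.

Our upper bounds apply when operand traffic is paid only for executed MACs, so that it can be included in $\beta$. This condition matters. Their full estimate charges some traffic at the dense rate, and their knapsack formulation charges each nonzero weight at every position. Theorem 1(a) shows that no such estimate can register the saving proved here.

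## 4 The Minimum-Energy Convolution Problem

The target is a layer $x\mapsto w*x$ with $c$ input channels and $d$ output channels. Each of its $cd$ filters is supported on $\{0,\dots,r-1\}^\nu$ and has $K=r^\nu$ taps. We assume $N\ge2r$.

**Exact Computation** We minimize over all architectures, weights and masks:

$$E^*(w)=\min\{E:\ \text{the network outputs } w*x \text{ for every input } x\}. \tag{2}$$

Call $w$ *generic* if its $cdK$ entries are algebraically independent over $\mathbb Q$. Almost every kernel is generic. The layer itself has energy $\alpha d+\beta cdK$.

**Approximate Computation** For this variant we take $\nu=c=d=1$. A linear network is *$\epsilon$-accurate* for $w$ if its output is within $\epsilon\|x\|_2$ of $w*x$ in Euclidean norm, for every $x$. Its *reach* is the largest sum of absolute offsets of nonzero weights along a path from the input.

## 5 Optimal Energy

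We begin with the lower bound. All three theorems are proved in the Appendices.

**Theorem 1.** *Let $w$ be generic, and put*

$$\gamma=\Big(1-\frac{r-1}{N}\Big)^\nu,\qquad \kappa=\frac{\gamma\beta dK}{\alpha},\qquad \delta=\kappa^{-1/4}+\frac1K.$$

*Every masked network that computes $x\mapsto w*x$ satisfies:*

*(a) $\sum_iT_i\ge cdK$. Hence no unmasked network has lower energy than the layer itself.*

*(b) $E\ge(4-13\delta)\,c\sqrt{\gamma\alpha\beta dK}$.*

*For almost every input, (b) remains true with $\rho_i$ replaced by the fraction of nonzero entries of $M_i\odot y_i$.*

The last statement covers hardware that also skips the zeros produced by ReLU. The next theorem gives the matching networks.

**Theorem 2.** *Let $P$ be a perfect square with $4P\mid N$. Every layer $w$ is computed by a linear masked network with*

$$E\le 2c\big(\alpha P+\beta d\,r^{\nu-1}\lceil r/P\rceil\big)+O\big((\alpha+\beta)(c+d)\sqrt P\big).$$

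*The depth is bounded by an absolute constant, and the implied constant is absolute. For fixed $c,d,\alpha,\beta$, with $P=O(\sqrt K)$ and $N\ge K^2$, the divisibility condition can be dropped at extra energy $O(1)$.*

Together these solve problem (2) asymptotically.

**Corollary 3.** *Fix $c,d,\alpha,\beta$. Let $w$ be generic and $N\ge K^2$. For signals,*

$$E^*(w)=4c\sqrt{\alpha\beta dK}+O(K^{1/4}). \tag{3}$$

*For images, $E^*(w)=\Theta(r)$. If $\alpha\ge\beta d$, the ratio of $E^*(w)$ to $4c\sqrt{\alpha\beta dK}$ lies between $1-o(1)$ and $1.061+o(1)$. If $\alpha/(\beta d)$ is a perfect square, (3) holds for images too.*

*Proof.* Theorem 1 gives all the lower bounds. For signals, apply Theorem 2 with $P$ the square nearest to $\sqrt{\beta dK/\alpha}$.

For images, fix an integer $\ell\ge1$ and let $P$ be the least square that is at least $r/\ell$. The energy is at most $2cr(\alpha/\ell+\beta d\ell)+O(\sqrt r)$. With $\mu=\sqrt{\alpha/(\beta d)}$, the ratio of the leading terms is $(\mu/\ell+\ell/\mu)/2$. This equals 1 if $\ell=\mu$. If $\mu\ge1$, some $\ell$ is within a factor $\sqrt2$ of $\mu$, and the ratio is at most $3/\sqrt8<1.061$. ∎

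Exact computation forces the real parameters of $w$ to be stored in weights. When an error is allowed, their binary digits can be stored in masks.

**Theorem 4.** *Let $\nu=c=d=1$. Fix $\alpha,\beta$ and an integer $C\ge8$. Let $K$ be sufficiently large, $N\ge K^2$ and $0<\epsilon\le1/K$.*

*(a) Every $w\in[-1,1]^K$ has an $\epsilon$-accurate linear masked network of reach at most $8K$ with*

$$E=O\big(\min(\sqrt K,\ \log(1/\epsilon)+\log K\log\log K)\big).$$

*(b) For all but an $\epsilon^{K/4}$ fraction of $w\in[-1,1]^K$, every $\epsilon$-accurate linear masked network of reach at most $CK$ has*

$$E=\Omega\big(\min(\sqrt K,\ \log(1/\epsilon))\big).$$

*For unmasked linear networks, the same statement holds with $E=\Omega(K)$.*

The masked bounds agree up to a constant once $\log(1/\epsilon)\ge\log K\log\log K$.

## 6 Evaluation

Our evaluation is analytic. Table 1 compares the optimal energies with and without masks.

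**Table 1.** Minimum energy per position, under the hypotheses of Section 5.

| Task | Without masks | With masks |
|---|---|---|
| Exact, signals | $\alpha d+\beta cdK$ | $(4+o(1))c\sqrt{\alpha\beta dK}$ |
| Exact, images | $\alpha d+\beta cdr^2$ | $\Theta(r)$ |
| Accuracy $1/K$, linear, reach $O(K)$ | $\Theta(K)$ | between $\Omega(\log K)$ and $O(\log K\log\log K)$ |

**Channels Versus MACs** Theorem 1 holds for all $\alpha,\beta$, so it yields a trade-off that does not depend on the hardware. For a network with $n'=n-c$ computed channels, take $\beta=1$ and choose $\alpha$ so that $\sqrt\kappa=n'/(2c)$. Then

$$n'\cdot\sum_i\rho_iT_i\ \ge\ \Big(4-26\sqrt{2c/n'}-26/K\Big)\gamma c^2dK.$$

For long signals and fixed $c,d$, Theorem 2 attains this asymptotically throughout $1\ll n'\ll K^{2/3}$. In that range the classical polyphase trade-off is optimal even against deep, aperiodic and rectified designs.

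**Scope** The $\sqrt K$ lower bound depends on the fixed cost of writing a channel, and it is not a bound for general arithmetic circuits. Theorem 2 assumes exact real arithmetic, and its transforms are ill-conditioned. The savings are asymptotic, and we claim none for small kernels.

## 7 Conclusion

Input masks save energy even when the inputs have no spatial structure. They reduce the exact cost of a generic convolution from linear in the kernel size to its square root, and for signals the optimal constant is 4. At polynomially small error, nearly logarithmic energy suffices. The exact constant for images at general hardware parameters remains open, as does Theorem 4(b) for ReLU networks or unbounded reach.

## References

- A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan. Priority encoding transmission. *IEEE Trans. Inform. Theory* 42, 1996.
- A. Alder and V. Strassen. On the algorithmic complexity of associative algebras. *Theoret. Comput. Sci.* 15, 1981.
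- L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18, 1970.
- A. Bostan and É. Schost. Polynomial evaluation and interpolation on special sets of points. *J. Complexity* 21, 2005.
- P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
- P. Bürgisser and M. Lotz. Lower bounds on the bounded coefficient complexity of bilinear maps. *J. ACM* 51, 2004.
- R. Cleve and J. Watrous. Fast parallel circuits for the quantum Fourier transform. *FOCS*, 2000.
- J. Demmel and G. Dinh. Communication-optimal convolutional neural nets. arXiv:1802.06905, 2018.
- M. Figurnov, A. Ibraimova, D. Vetrov and P. Kohli. PerforatedCNNs: Acceleration through elimination of redundant convolutions. *NeurIPS*, 2016.
- W. Hartmann. On the multiplicative complexity of modules over associative algebras. *SIAM J. Comput.* 14, 1985.
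- C. Ju, Y. Zhang and E. Solomonik. Communication lower bounds for nested bilinear algorithms via rank expansion of Kronecker products. arXiv:2107.09834, 2021.
- A. Lavin and S. Gray. Fast algorithms for convolutional neural networks. *CVPR*, 2016.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- J. Morgenstern. Note on a lower bound of the linear complexity of the fast Fourier transform. *J. ACM* 20, 1973.
- Z.-J. Mou and P. Duhamel. Fast FIR filtering: algorithms and implementations. *Signal Processing* 13, 1987.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.
- Y. Spiizer. Partial homogenization and the structure of optimal algebraic algorithms. arXiv:2611.23622, 2026.
- S. Winograd. *Arithmetic Complexity of Computations*. SIAM, 1980.
- H. Yang, Y. Zhu and J. Liu. Energy-constrained compression for deep neural networks via weighted sparse projection and layer input masking. *ICLR*, 2019. arXiv:1806.04321.
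- T.-J. Yang, Y.-H. Chen and V. Sze. Designing energy-efficient convolutional neural networks using energy-aware pruning. *CVPR*, 2017.

# Appendices

## Proof to Theorem 1

### From a Network to a Bilinear Algorithm

**Lemma 5.** *Suppose a masked network computes $x\mapsto w*x$ with $w$ generic. For each channel $i$ there are a linear map $\phi_i$ on inputs and a linear map $\psi_i$ on kernels $u\in\mathbb R^{cdK}$, with*

$$\operatorname{rank}\phi_i\le\rho_iN^\nu,\qquad\operatorname{rank}\psi_i\le T_i,$$

*such that*

$$\big(\text{for every } i,\ \phi_ix=0\text{ or }\psi_iu=0\big)\ \Longrightarrow\ u*x=0. \tag{4}$$

*For almost every input $x^0$, the maps can be chosen with $\operatorname{rank}\phi_i\le\|M_i\odot y_i(x^0)\|_0$.*

*Proof.* Every entry in the network is a piecewise affine function of the input. So every $x^0$ outside a finite union of hyperplanes has a neighborhood on which:

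- each argument of an activation is affine and stays in one closed piece of that activation;
- each entry of each channel is either identically zero or never zero.

Replace $M_i$ by the support of $M_i\odot y_i(x^0)$. This changes nothing near $x^0$. The Jacobians of the computed channels at $x^0$ satisfy

$$J_j=G_j\sum_{i<j}C_{W_{ji}}\operatorname{diag}(M_i)J_i,$$

where $C_W$ is the matrix of convolution with $W$, and $G_j$ is a rational diagonal matrix of slopes. Put $\phi_i=\operatorname{diag}(M_i)J_i$. It has the required rank.

Freeze the masks and the $G_j$, and let $\theta=(\theta_e)$ list the nonzero weights. The output Jacobian is the value at $\theta$ of a matrix $J$ of polynomials over $\mathbb Q$, and $J(\theta)=C_w$. If weight $e$ leaves channel $i$, the chain rule gives $\partial_eJ(\theta)=B_e\phi_i$ for some matrix $B_e$.

The entries $w_a$ are algebraically independent. In characteristic zero, the derivations $\partial/\partial w_a$ of $\mathbb Q(w)$ extend to derivations $D_a$ of $\mathbb Q(w,\theta)$. For a real kernel $u$, apply $D_u=\sum_au_aD_a$ entrywise to $C_w=J(\theta)$. We obtain

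$$C_u=\sum_i\ \sum_{e\text{ leaving }i}(D_u\theta_e)\,B_e\phi_i.$$

Define $\psi_iu=(D_u\theta_e)_{e\text{ leaving }i}\in\mathbb R^{T_i}$. This is linear in $u$, and (4) follows. ∎

If $\psi_iu=0$ for all $i$, then (4) gives $u=0$. Hence $\sum_iT_i\ge cdK$. A network also has at least $d$ computed channels, so Theorem 1(a) follows.

### A Random Restriction Inequality

Let $\mathbb F=\mathbb R(z_1,\dots,z_\nu)$. Let $Y$ be a real vector space of finite dimension $m\ge1$ consisting of column vectors over $\mathbb F$. Let $X=Y^c$ be the space of matrices with $c$ columns from $Y$.

Consider finitely many real-linear maps $\chi_i$ on $X$. Each has a *size* $s_i=\operatorname{rank}(\chi_i)/m$ and a *rate* $\lambda_i>0$. For a set $S$ of indices, put

$$V(S)=\bigcap_{i\in S}\ker\chi_i,\qquad f(S)=c-\dim_{\mathbb F}H(S),$$

where $H(S)\subseteq\mathbb F^c$ is the $\mathbb F$-span of all rows of all members of $V(S)$. Let $S_t$ contain each index independently with probability $p_i(t)=\min(1,t\lambda_i)$, and write $\bar f(t)=\mathbb E f(S_t)$.

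**Lemma 6.** *If every size is at most $\delta<1$, then*

$$(1-\delta)\int_0^\infty\frac{\bar f(t)}{t^2}\,dt\ \le\ \sum_i\lambda_is_i.$$

*Proof.* Let $h(S)=c-\dim_{\mathbb R}V(S)/m$ and $g=h-\delta f$. Let $\widehat V(S)\supseteq V(S)$ consist of the members of $X$ whose rows all lie in $H(S)$.

The space $H(S)$ projects injectively onto some $c-f(S)$ coordinates. A member of $\widehat V(S)$ is therefore determined by $c-f(S)$ of its columns, and

$$\dim_{\mathbb R}\widehat V(S)/V(S)\le m\,(h(S)-f(S)). \tag{5}$$

In particular $g\ge0$. Also $g(\emptyset)=0$.

For $i\in S$ write $\Delta_ig(S)=g(S)-g(S\setminus i)$. We claim that, for every $I\subseteq S$,

$$\sum_{i\in I}\Delta_ig(S)\le h(S)-f(S)=g(S)-(1-\delta)f(S). \tag{6}$$

The function $f$ is nondecreasing and integer-valued, so there are two cases for each $i$.

1. If $f(S)>f(S\setminus i)$, then $\Delta_ig(S)\le s_i-\delta\le0$.
2. Otherwise $H(S\setminus i)=H(S)$. Then $V(S\setminus i)\subseteq\widehat V(S)$, and $\Delta_ig(S)=\frac1m\dim V(S\setminus i)/V(S)$.

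The quotients $V(S\setminus i)/V(S)$ form a direct sum. Indeed, suppose $v_i\in V(S\setminus i)$ and $\sum_iv_i\in V(S)$. Applying $\chi_j$ gives $\chi_jv_j=0$, so $v_j\in V(S)$. Thus (5) bounds the total contribution of the second case, which proves (6).

Put $\bar g(t)=\mathbb Eg(S_t)$, a continuous piecewise polynomial. The expectation is affine in each $p_i$, which gives the Margulis–Russo identity: for all but finitely many $t$,

$$t\,\bar g'(t)=\mathbb E\sum_{i\in S_t,\ t\lambda_i<1}\Delta_ig(S_t).$$

By (6), $(\bar g(t)/t)'\le-(1-\delta)\bar f(t)/t^2$. Integrating and using $\bar g\ge0$ gives

$$(1-\delta)\int_0^\infty\frac{\bar f(t)}{t^2}\,dt\le\bar g'(0)=\sum_i\lambda_i\,g(\{i\})\le\sum_i\lambda_is_i.\qquad∎$$

### Restricting Inputs and Kernels Together

We now prove Theorem 1(b). We may assume $\delta<4/13$, since otherwise the bound is trivial.

Restrict the inputs to be supported on $\{0,\dots,N-r\}^\nu$. No wraparound then occurs, and convolution is polynomial multiplication. We apply Lemma 6 to two spaces:

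- the inputs, viewed as $1\times c$ polynomial matrices, with $m=\gamma N^\nu\ge K$;
- the kernels, viewed as $d\times c$ polynomial matrices, with $m'=dK$.

Take the maps from Lemma 5, with $\phi_i$ restricted to these inputs. Let $s_i=\operatorname{rank}(\phi_i)/m$ and $s_i'=\operatorname{rank}(\psi_i)/m'$. Discard the channels with $s_is_i'=0$, since they impose no condition in (4). We have $\beta\rho_iT_i\ge\alpha\kappa s_is_i'$, so

$$\frac{E+\alpha c}{\alpha\sqrt\kappa}\ge\sum_ie_i,\qquad e_i=\frac{1+\kappa s_is_i'}{\sqrt\kappa}. \tag{7}$$

Build one list of maps on inputs and one on kernels. Call the product of a map's rate and size its *load*. Treat each channel by one of three rules.

1. If $s_i,s_i'\le\delta$, put $\phi_i$ in the first list with rate $\lambda_i=\sqrt{s_i'/s_i}$, and put $\psi_i$ in the second with rate $1/\lambda_i$. The total load is $2\sqrt{s_is_i'}\le e_i$.
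2. If $s_i'>\delta$, choose $\operatorname{rank}\phi_i$ linear forms whose common kernel is $\ker\phi_i$. Put them in the first list, each with rate $1/\delta$. The total load is $s_i/\delta\le s_is_i'/\delta^2\le e_i$, because $\delta^{-2}\le\sqrt\kappa$.
3. If $s_i'\le\delta<s_i$, do the same with $\psi_i$ and the second list.

All listed maps have size at most $\delta$, because $1/m,1/m'\le1/K\le\delta$. Write $f_1,f_2$ for the functions of Lemma 6 on the two lists.

Fix $t\in[\delta,1/(4\delta)]$. Sample $S$ from the first list at time $t$, and $S'$ from the second at time $1/(4t)$. Both times are at least $\delta$, so all the forms from rules 2 and 3 are selected. For a channel under rule 1,

$$\min(1,t\lambda_i)+\min\big(1,1/(4t\lambda_i)\big)\ge1.$$

We can therefore couple the two samples, independently across channels, so that at least one of $\phi_i,\psi_i$ is always selected.

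By (4), $u*x=0$ whenever $x$ is annihilated by the maps in $S$ and $u$ by those in $S'$. The two row spaces in $\mathbb F^c$ are then orthogonal under the standard bilinear form, so their dimensions sum to at most $c$. Hence $f_1(S)+f_2(S')\ge c$, and

$$\bar f_1(t)+\bar f_2(1/(4t))\ge c.$$

Apply Lemma 6 to both lists, and substitute $1/(4t)$ for the variable in the second integral. This gives

$$
\begin{aligned}
\frac1{1-\delta}\sum_ie_i
&\ge\int_\delta^{1/(4\delta)}\Big(\frac{\bar f_1(t)}{t^2}+4\bar f_2\big(1/(4t)\big)\Big)\,dt\\
&\ge c\int_\delta^{1/(4\delta)}\min(t^{-2},4)\,dt\ =\ c(4-8\delta).
\end{aligned}
$$

By (7),

$$E\ge\alpha c\sqrt\kappa\,(4-12\delta-\kappa^{-1/2})\ge(4-13\delta)\,c\sqrt{\gamma\alpha\beta dK}.$$

The densities entered only through the rank bounds of Lemma 5, so the last statement of the theorem also follows. ∎

## Proof to Theorem 2

We first work on $\mathbb Z$ with periodic masks. In this proof, energies written $O(\cdot)$ are in units of $\alpha+\beta$. A *copy* of a channel is a new channel fed by a single weight 1, and it carries its own mask.

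### Splitting a Channel

**Lemma 7.** *A channel can be split into its $P$ residue classes modulo $P$, one per channel, with energy $\alpha P+O(\sqrt P)$.*

*Proof.* Arrange the classes into at most $\lceil\sqrt P\rceil$ groups of at most $\lceil\sqrt P\rceil$ classes. Make one copy masked to each group. From each of these, make one copy masked to each of its classes. The densities of the group masks sum to one, so each stage uses $O(\sqrt P)$ MACs per position. ∎

A $Q\times Q$ matrix is applied *slotwise* if it acts separately on each interval $[jQ,(j+1)Q)$. Any matrix $H$ can be applied slotwise with energy $O(Q)$. To do so, split modulo $Q$ and send class $a$ through the filter $\sum_bH_{ba}z^{b-a}$.

### The Polyphase Network

Let $P$ be any positive integer and $Q=2P$. Put $\zeta_a=4^a$ for $0\le a<Q$, and let $V=(\zeta_a^k)_{a,k}$ be the evaluation matrix. For $\deg y<Q$, Lagrange's formula reads

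$$y(z)=\pi(z)\sum_a\frac{\eta_a\,y(\zeta_a)}{1-z/\zeta_a},$$

where $\pi(z)=\prod_a(1-z/\zeta_a)$ and $\eta_a=\prod_{b\ne a}(1-\zeta_a/\zeta_b)^{-1}$. Expanding modulo $z^Q$ gives $V^{-1}=U\operatorname{diag}(\eta)$. Here $U$ is the Toeplitz matrix of multiplication by $\pi$ modulo $z^Q$, times the matrix $(\zeta_a^{-k})_{k,a}$.

**Lemma 8.** *If $V$ and $U$ can be applied slotwise with energy $O(\Gamma)$, then any layer can be computed with energy at most*

$$2c\big(\alpha P+\beta d\,r^{\nu-1}\lceil r/P\rceil\big)+O\big((c+d)(\Gamma+\sqrt P)\big).$$

*Proof.* Take $\nu=1$. Write $x=\sum_jz^{jP}x_j$ and $w=\sum_kz^{kP}w_k$, where all blocks have degree below $P$. Then $w*x=\sum_jz^{jP}v_j$, where $v_j=\sum_kw_kx_{j-k}$ has degree below $Q$. The network has four stages.

1. Make two copies of each input channel, masked to the even and the odd blocks. Apply $V$ slotwise to both, with the slots of the odd copy shifted by $P$. The value $x_j(\zeta_a)$ now lies at position $jP+a$, in the channel for the parity of $j$.
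2. Using $O(1)$ masked copies and sums, regroup these two channels according to whether $a<P$ or $a\ge P$. No two entries collide. Split both by Lemma 7. Each input now has $2P$ channels of density $1/P$, one for each $a$.
3. Give each output two accumulator channels, one for $a<P$ and one for $a\ge P$. Connect channel $a$ of each input to the matching accumulator of each output. Use the corresponding entry of the matrix filter $\eta_a\sum_kw_k(\zeta_a)z^{kP}$. The accumulators then hold $\eta_av_j(\zeta_a)$ at position $jP+a$.
4. Regroup the accumulators by the parity of $j$, apply $U$ on the corresponding slots, and add the two results.

Stage 2 contributes the term $2c\alpha P$. Stage 3 uses at most $2cd\lceil r/P\rceil$ MACs per position. All other costs lie in the error term.

For images, perform stages 1, 2 and 4 within each row. The filters in stage 3 then have $r$ rows of $\lceil r/P\rceil$ taps. ∎

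### Reducing the Cost of the Transforms

Let $P=p^2$. It remains to show that we can take $\Gamma=p$. The chirp identity

$$4^{\pm ak}=2^{\pm a^2}\,2^{\mp(a-k)^2}\,2^{\pm k^2}$$

writes each of $V$ and $U$ as a product of at most four matrices. Each factor is Toeplitz or equal to $\operatorname{diag}(2^{\pm k^2})$.

**Diagonal factors** Since $k^2<(2p)^4$, the exponent has at most four digits in base $2p$. So the matrix is a product of four diagonal matrices, each with at most $2p$ distinct entries. Each is applied with one masked copy per distinct entry, at energy $O(p)$.

**Toeplitz factors** Separate the even slots from the odd slots. Convolve each part with the $2Q-1$ diagonals of the matrix, mask it back to its own slots, and add. The offsets have absolute value below $Q$, so slots of equal parity do not interfere. Compute each convolution, up to a shift, by Lemma 8 with block length $p$ and the general $O(p)$ slotwise transforms. The energy is $O(p+Q/p)=O(p)$.

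The resulting network has bounded depth and reach $r+O(P)$ along a row. All masks have period $4P$. If $4P\mid N$, restricting to $N$-periodic inputs gives the required network.

**Other lengths** Suppose $N\ge K^2$, and let $R=O(K)$ bound both the reach along a row and the period. We may assume $K$ is large. Lay the periodic masks along $[0,N)$, and feed the network only the input positions in $[R,N-R)$. No wraparound occurs in this direction, and each density grows by a factor of at most $1+R/N$. Send the other $2R$ positions of each row through a masked copy and the original layer, and add the outputs. The extra energy is $O(1+KR/N)=O(1)$. ∎

## Proof to Theorem 4

### Storing the Kernel in the Masks

Theorem 2 gives energy $O(\sqrt K)$ with reach $K+O(\sqrt K)$. We now construct the other network in part (a). Complex channels are represented by pairs of real channels.

Choose a power of two $Q\in[2K,4K)$, and separate the input into even and odd blocks of length $Q/2$. On each part, convolution with $w$ is the slotwise map $F^{-1}\operatorname{diag}(\hat w)F$, where $F$ is the Fourier matrix of order $Q$.

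Let $\tau(k)$ be the energy of a Fourier transform on $k$ given bits of the position, with a fixed permutation of the outputs allowed. For the single bit $b$, use two masked copies with filters $1+z^{2^b}$ and $z^{-2^b}-1$. Thus $\tau(1)=O(1)$.

The Cooley–Tukey factorization splits a transform on $k$ bits into transforms on $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ bits, separated by a diagonal matrix of $2^k$-th roots of unity. Expanding the exponents in binary writes this diagonal as a product of $k$ two-valued diagonals. Hence

$$\tau(k)\le\tau(\lceil k/2\rceil)+\tau(\lfloor k/2\rfloor)+O(k),$$

and $\tau(k)=O(k\log k)$. The inverse transform runs the inverse steps in reverse order. The output permutation only reorders $\hat w$.

Every entry of $\hat w$ has modulus at most $K$. Round it to within $\epsilon/2$, using $O(\log(K/\epsilon))=O(\log(1/\epsilon))$ binary digits. The rounded diagonal matrix has the form

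$$\sum_j\ \sum_{\omega\in\{\pm1,\pm\mathrm i\}}\omega\,2^j\operatorname{diag}(M_{j,\omega})$$

with binary $M_{j,\omega}$, and each term takes one masked copy.

Taking real parts and adding the two parts gives operator error at most $\epsilon$. Each transform uses each bit once, so the reach is below $2Q<8K$. General $N\ge K^2$ is handled as in the preceding proof. This proves (a).

### Counting Accurate Networks

We use the following sign-pattern bound (Matoušek, 2002, Theorem 6.2.1). For $s\ge m\ge2$, any $s$ real polynomials of degree at most $D$ in $m$ variables realize at most $(50Ds/m)^m$ sign vectors in $\{-,0,+\}^s$.

Put $R=CK$ and $L=\min(\sqrt K,\ln(1/\epsilon))$. Consider $\epsilon$-accurate networks of reach at most $R$ with $E\le a\min(\alpha,\beta)L$, where $a>0$ is a small constant. Remove all weights unreachable from the input. For large $K$, both $n$ and $\sum_i\rho_iT_i$ are at most $n_0=\lfloor2aL\rfloor$. Implied constants below depend only on $C$.

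**Step 1: few weights matter on a large subspace.** By averaging, there is an arc $J$ of $3R$ positions with

$$\sum_iT_i\,|M_i\cap J|\le3Rn_0.$$

Shifting all masks together preserves accuracy, so we may assume $J=[0,3R)$. Restrict inputs to the middle third $I$ of $J$. All channels are then supported in $J$.

Call channel $i$ *light* if $|M_i\cap J|\le R/(2n_0)$, and delete all weights leaving light channels. At most $m=6n_0^2$ weights remain. List them in $\theta\in\mathbb R^m$, padding with unused variables if necessary.

Let $A(\theta):\mathbb R^I\to\mathbb R^J$ be the output map of the reduced network. Let $B(\theta)$ map an input to the unmasked entries, in $J$, of that network's light channels. Then $B$ has at most $R/2$ rows. By induction over the channels, the reduced and original networks agree on $\ker B$. The orthogonal projector $\Pi$ onto $\ker B$ therefore satisfies

$$\operatorname{rank}\Pi\ge R/2,\qquad\|C_w\Pi-A\Pi\|\le\epsilon. \tag{8}$$

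Here $C_w:\mathbb R^I\to\mathbb R^J$ is convolution with $w$, and $\|\cdot\|$ is the operator norm.

**Step 2: the networks fall into few classes.** Record the number of channels, the masks on $J$, the locations of the remaining weights, and the indices of a row basis $B_0$ of $B$. There are at most $2^{O(Kn_0)}K^{O(m)}$ records.

For a fixed record,

$$\Pi=\mathrm{Id}-B_0^\top(B_0B_0^\top)^{-1}B_0.$$

The entries of $A$ and $B$ are polynomials in $\theta$ of degree at most $n\le R$. Hence the $4R^2$ entries of $\Pi$ and $A\Pi$ are rational functions of degree $O(R^2)$, with the positive denominator $\det(B_0B_0^\top)$. By (8), they lie in $[-K-1,K+1]$.

Compare each entry with every point of a grid of spacing $\epsilon/R^3$ on this interval. Each comparison is the sign of a polynomial in $\theta$. Since $R\le C/\epsilon$, the sign-pattern bound allows at most $\epsilon^{-O(m)}$ outcomes.

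A *class* is a record together with an outcome. We have $n_0\le2a\ln(1/\epsilon)$ and $m\le24a^2K$, so there are at most $\epsilon^{-O(aK)}$ classes.

**Step 3: each class serves few kernels.** Fix one network in a class, accurate for $w_0\in[-1,1]^K$, with projector $\Pi_0$. Suppose another network in the class is accurate for $w\in[-1,1]^K$. By (8) and the grid spacing,

$$\|C_{w-w_0}\Pi_0\|\le2\epsilon+(K+2)\epsilon/R^2\le3\epsilon.$$

Consider the quadratic form $q(u)=\|C_u\Pi_0\|_F^2/R$ on $\mathbb R^K$. It satisfies $q(u)\le\|u\|_2^2$. On each coordinate vector it equals $\operatorname{rank}(\Pi_0)/R\ge1/2$. Its eigenvalues thus lie in $[0,1]$ and sum to at least $K/2$, so at least $k=\lceil K/3\rceil$ of them are at least $1/4$.

Let $Z$ have $k$ corresponding orthonormal eigenvectors as its rows. Since $q(w-w_0)\le9\epsilon^2$, we get $\|Z(w-w_0)\|_2\le6\epsilon$.

By the Cauchy–Binet formula, $Z$ has a $k\times k$ minor of modulus at least $2^{-K/2}$. For $w$ uniform in $[-1,1]^K$, conditioning on the other coordinates shows that $Zw$ has density at most $2^{K/2-k}$. The class therefore serves at most a fraction $2^{K/2}(6\epsilon)^k$ of the kernels.

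Summing over the classes bounds the total fraction by

$$\epsilon^{-O(aK)}\,2^{K/2}(6\epsilon)^{K/3}\le\epsilon^{K/4},$$

for $a$ small and $K$ large. This proves the masked bound in (b).

Finally, consider unmasked networks with $E\le a\min(\alpha,\beta)K$. They have $O(aK)$ channels and $m=O(aK)$ weights. Delete nothing and take $\Pi=\mathrm{Id}$. There are no masks to record, so there are again at most $\epsilon^{-O(aK)}$ classes, and Step 3 applies unchanged. ∎
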